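# On Eisenberg–Gale Programs for Smooth Fisher Markets with Non-Homothetic Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Eisenberg–Gale program finds the equilibrium of a homothetic Fisher market by maximizing a sum with one term per buyer. We ask which other classes of utilities have a program of this form. We consider smooth, strictly quasi-concave utilities with interior demand, and classes that contain nearly single-minded buyers. Such a class has a program if and only if some weights $c_k>0$ on the goods and some exponent $\theta>0$ turn the operator $F$ of Datar's variational inequality into a gradient field $(c_kF_{nk}^{\theta})$. The program is then automatically strictly concave. For classes closed under changes of units one can take $\theta=1$, and in that case we describe all admissible utilities explicitly. They include non-homothetic CES and addilog utilities, provided the buyers share one vector of income exponents. These markets can violate gross substitutability, monotonicity and the weak axiom for aggregate demand. We show that their equilibrium is nevertheless unique, that it can be approximated to any number of bits in polynomial time when the exponents are given in unary, and that trading-post learning with vanishing steps converges to it.

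## 1 Introduction

A competitive equilibrium (CE) is defined by many optimization problems, one for each buyer, linked through prices. In 1959, Eisenberg and Gale [14] found that for linear utilities and fixed budgets these problems merge into one: the equilibrium allocation maximizes $\sum_nB_n\log U_n(x_n)$ under the capacity constraints. Eisenberg [13] extended this Eisenberg–Gale (EG) program to concave homogeneous utilities, and Jain, Vazirani and Ye [22] to homothetic quasi-concave ones. The program has one term per buyer, and that term depends only on her own data. Much of the theory of decentralized computation in Fisher markets rests on this program and its relatives [2,5].

Homotheticity means that rich and poor buyers with the same tastes divide their budgets in the same proportions. Applied work therefore uses other families, notably the addilog utilities of Houthakker [20] and the non-homothetic CES utilities of Hanoch [18], which underlie the model of structural change of Comin, Lashkari and Mestieri [10]. Without homotheticity, equilibrium computation is PPAD-hard in general [4,12].

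Efficient algorithms are known under gross substitutability, or when aggregate demand obeys the weak axiom of revealed preference [1,8]. The latter holds when demand is monotone, for instance under the curvature bound of Mitjuschin and Polterovich [24]. Jain [21] studies a convex program in prices and allocations that covers some non-homothetic substitutes. Other convex programs treat spending constraints, and buyers who may keep part of their money [2,9]. Garg, Tao and Végh [15] observe that homogeneous and gross-substitute utilities account for most known tractable cases, and they measure how well the EG solution approximates a CE elsewhere.

Recently, Datar [11] proposed replacing the EG program by a variational inequality with the operator

$$F_{nk}=\frac{B_n\,\partial_kU_n}{\sum_l x_{nl}\,\partial_lU_n}.$$

His formulation also covers the markets with social influence of Zhao, Goktas and Greenwald [28]. He studies uniqueness and learning when $F$ is strictly monotone, and notes that a convex program exists when the Jacobian of $F$ is symmetric and negative semidefinite. Without social influence, this symmetry is equivalent to homotheticity, so it gives back the EG program.

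In this work, we ask whether the variational inequality can come from a program even when $F$ is not a gradient. At equilibrium the numbers $F_{nk}$ are compared across buyers, one good at a time. We may therefore apply a different increasing function to each good without changing the solutions. We show that this freedom produces new programs, and that for rich classes of smooth utilities it produces all of them.

## 2 Our Contributions

All results concern regular utilities (Definition 1).

We first classify the rich classes of utilities, meaning those with nearly single-minded buyers, whose equilibria are the maximizers of a sum of individual terms. No continuity or concavity is assumed of the terms. The maximal such classes form a family $\mathcal U(c,\theta)$, of which the homothetic class is one member (Theorems 1 and 2). The multipliers of the program are $c_kp_k^\theta$ rather than the prices $p_k$. In all the other members, the terms are not functions of the utility levels. This distinguishes our question from the classical one about social welfare functions [7].

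We then give explicit programs for non-homothetic CES and addilog buyers with common income exponents. Tastes, budgets and elasticities of substitution may differ between buyers, and complements are allowed. This yields uniqueness and, for exponents given in unary, a polynomial-time algorithm (Theorem 3). To our knowledge neither was known for these markets. Section 8 shows that they are not covered by gross substitutability, monotonicity or the weak axiom.

For $\theta=1$ we determine every member of the class. When the $K$ weights are distinct, a preference is specified by $K-1$ functions of one variable (Theorem 4). Finally, again for $\theta=1$, we prove that the trading-post algorithm of [11] converges. The proof needs neither monotonicity nor boundedness of $F$, and no participant needs to know $c$ (Theorem 5).

Two tools are borrowed. Weighting a pseudo-gradient goes back to Rosen [27] and to weighted potential games [25], where the weights sit on players rather than goods. Weighted relative entropy is a standard Lyapunov function for replicator dynamics [19].

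## 3 Preliminaries

### 3.1 Regular utilities

There are $K\ge2$ goods, and $\Omega=\mathbb R^K_{++}$. We write $a\circ x$ for the coordinatewise product. Powers, quotients and logarithms of vectors are also coordinatewise.

**Definition 1 (Regular utility).** A function $U\in C^\infty(\Omega)$ is *regular* if the following hold.

- **(R1)** $\nabla U\in\Omega$, and $v^\top\nabla^2U\,v<0$ for all nonzero $v\perp\nabla U$.
- **(R2)** For each $q\in\Omega$, $U$ attains its maximum on $\{x\in\Omega:q\cdot x\le1\}$, at a point $D(q)$.
- **(R3)** $\|D(q)\|\to\infty$ when $q$ tends to a boundary point of $\Omega$.

Condition (R1) implies strict quasi-concavity, so $D(q)$ is unique. Put

$$R=x\cdot\nabla U,\qquad G=\nabla U/R,\qquad s=x\circ G,\qquad J_{kl}=\partial_lG_k .$$

The vector $s$ lists the budget shares. Differentiating $x\cdot G=1$ and the definition of $G$ gives

$$J^\top x=-G,\qquad J=R^{-1}\nabla^2U-G\,(\nabla\log R)^\top. \tag{1}$$

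So the form $v^\top Jv'$ is symmetric on $G^\perp$, and (R1) says that it is negative definite there. If $Jv=0$, then $G\cdot v=0$ by (1), and hence $v=0$. By the first-order conditions, (R1) and (R2) therefore make $G$ a diffeomorphism of $\Omega$ with inverse $D$. Conversely, given (R1), condition (R2) holds as soon as $G$ is onto.

For a displacement $dx=x\circ v$ we will often use the identity

$$dx_k\,dG_k=s_kv_k\,(d\log s_k-v_k). \tag{2}$$

### 3.2 Fisher markets

A market has buyers $n=1,\dots,N$ with regular utilities $U_n$ and budgets $B_n>0$, and a capacity vector $\omega\in\Omega$. The operator of [11] is $F_n(x_n)=B_nG_n(x_n)$.

**Definition 2 (Competitive equilibrium).** A CE is a pair $(p,x)\in\Omega\times\Omega^N$ with $\sum_nx_n=\omega$ and $x_n=D_n(p/B_n)$ for all $n$. The latter condition is equivalent to $F_n(x_n)=p$.

A CE always exists. To see this, give buyer $n$ the endowment $B_n\omega/\sum_mB_m$. The resulting excess demand is continuous, homogeneous of degree zero and bounded below. It satisfies Walras' law and is unbounded at the boundary. It therefore has a zero [23, Prop. 17.C.1], which we rescale so that $p\cdot\omega=\sum_nB_n$.

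## 4 Separable Programs for the Competitive Equilibrium Problem

**Definition 3 (Separable program).** A class $\mathcal U$ of regular utilities has a *separable program* if there are functions $f_{U,B}:\Omega\to\mathbb R$, for $U\in\mathcal U$ and $B>0$, with the following property. In every market with utilities in $\mathcal U$, the CE allocations are exactly the solutions of

$$\boxed{\ \underset{x\in\Omega^N}{\text{maximize}}\quad W(x)=\sum_nf_{U_n,B_n}(x_n)\qquad\text{subject to}\quad\sum_nx_n\le\omega.\ } \tag{3}$$

**Definition 4.** For $c\in\Omega$ and $\theta>0$, let $\mathcal U(c,\theta)$ be the class of regular utilities for which $c\circ G^\theta=\nabla\varphi$ for some function $\varphi$. We call $\varphi$ the *potential* of $U$.

The Jacobian of $c\circ G^\theta$ is $\theta\Delta J$, where $\Delta=\operatorname{diag}(c\circ G^{\theta-1})$. It is symmetric exactly when $\Delta J^{-1}$ is. Hence $U\in\mathcal U(c,\theta)$ if and only if

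$$c_kq_k^{\theta-1}\,\partial_lD_k(q)=c_lq_l^{\theta-1}\,\partial_kD_l(q)\qquad\text{for all }k,l,q. \tag{4}$$

If $G=\nabla\varphi$, then $x\cdot\nabla\varphi=1$, so $e^\varphi$ is homogeneous of degree one and represents the same preference as $U$. With Euler's identity for the converse, $\mathcal U(\mathbf 1,1)$ is the class of regular homothetic utilities.

Definition 4 does not ask for concavity, because it follows from symmetry.

**Lemma 1.** *Let $U$ be regular, $x\in\Omega$ and $w\in\Omega$. If $\operatorname{diag}(w)J(x)$ is symmetric, then it is negative definite.*

*Proof.* Appendix A.1.

**Theorem 1.** *The class $\mathcal U(c,\theta)$ has a separable program with the strictly concave terms $f_{U,B}=B^\theta\varphi$. Every market with utilities in this class has exactly one CE, and the multipliers of (3) are $\lambda_k=c_kp_k^\theta$.*

*Proof.* Lemma 1 gives strict concavity, so the KKT conditions characterize the solutions of (3). They read $c\circ F_n(x_n)^\theta=\lambda$ for all $n$. In particular $\lambda\in\Omega$, so all constraints bind. With $p=(\lambda/c)^{1/\theta}$ this is Definition 2. A CE exists, its allocation is unique by strict concavity, and the allocation determines $p$. ∎

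The converse requires some variety of tastes. Let $e_k$ denote the $k$-th unit vector.

**Definition 5.** A class is *rich* if, for each good $k$, it contains a sequence of utilities whose demands converge pointwise to $e_k/q_k$. It is *closed under changes of units* if, with $U$, it contains $x\mapsto U(x/t)$ for every $t\in\Omega$.

These are smooth versions of the standing conventions of Chen, Paparas and Yannakakis [3]. Any class containing the Cobb–Douglas utilities is rich.

**Theorem 2.** *A rich class of regular utilities has a separable program if and only if it is contained in $\mathcal U(c,\theta)$ for some $c\in\Omega$ and $\theta>0$. If the class is also closed under changes of units, one can take $\theta=1$.*

*Proof.* Appendix A.2.

**Proposition 1.** *Each class $\mathcal U(c,\theta)$ is rich. It is contained in $\mathcal U(c',\theta')$ only if $\theta'=\theta$ and $c'$ is proportional to $c$. Hence these classes are exactly the maximal rich classes of regular utilities that have a separable program.*

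*Proof.* Appendix A.3.

With social influence, $U_n$ and $F_n$ also depend on $x_{-n}$. An interior CE is still described by $F_n(x)=p$ and $\sum_nx_n=\omega$. The KKT argument of Theorem 1 then carries the buyer game of [28, Theorem 7] beyond homogeneous utilities. It makes no claim of uniqueness.

**Corollary 1.** *Suppose that $U_n(\cdot,x_{-n})\in\mathcal U(c,\theta)$ for all $n$ and $x_{-n}$, with potential $\varphi_n(\cdot\,;x_{-n})$. Consider the game on $\Omega^N$ with payoffs $B_n^\theta\varphi_n$ and shared constraint $\sum_nx_n\le\omega$. Each payoff is strictly concave in the player's own bundle, and the variational equilibria of the game are the interior CE allocations.*

## 5 Non-Homothetic CES and Addilog Utilities

Fix $c\in\Omega$ and call $\epsilon_k=1/c_k$ the *income exponent* of good $k$. Let $a\in\Omega$ be a vector of taste weights.

The *non-homothetic CES utility* with parameter $\rho<1$, $\rho\neq0$, is the positive function defined implicitly by

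$$\sum_ka_k\left(\frac{x_k}{U(x)^{\epsilon_k}}\right)^{\rho}=1. \tag{5}$$

Its elasticity of substitution is $\sigma=1/(1-\rho)$. The *addilog utility* with exponents $\rho_k<1$, $\rho_k\ne0$, is

$$U(x)=\sum_k\frac{a_k}{\rho_k}\,x_k^{\rho_k}. \tag{6}$$

**Proposition 2.** *The utilities (5) and (6) are regular. Moreover:*

1. *For all $a$ and $\rho$, the utility (5) lies in $\mathcal U(c,1)$. Its budget shares $s_k$ are the terms of the sum in (5), and its potential is*
$$\varphi(x)=\log U(x)+\frac1\rho\sum_kc_ks_k(x).$$
2. *The utility (6) lies in $\mathcal U(c,1)$ if and only if $\rho_k=\beta c_k$ for some $\beta\ne0$. Its potential is then*
$$\varphi(x)=\frac1\beta\log\sum_ka_kx_k^{\rho_k}.$$

*Proof.* Appendix A.4.

Thus the equilibrium of a non-homothetic CES market with common income exponents maximizes

$$\sum_nB_n\log U_n(x_n)+\sum_n\frac{B_n}{\rho_n}\sum_k\frac{s_{nk}(x_n)}{\epsilon_k}.$$

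The first sum is the EG objective. The second is a bounded correction, and it is constant when all $\epsilon_k$ are equal.

**Corollary 2.** *Fix a matrix $(\rho_{nk})$ with nonzero entries less than one. Consider all addilog utilities with arbitrary positive weights whose exponent vector is a row of this matrix. This class has a separable program if and only if $\rho_{nk}=\beta_nc_k$ for some $c\in\Omega$ and some reals $\beta_n$.*

*Proof.* Appendix A.4.

**Remark 1.** The experiments in [11] use Tullock utilities $q_n(x_n)/\sum_mq_m(x_m)$, where $q_n$ is addilog with exponents in $(0,1)$. Such a utility increases with $q_n$, so it has the same operator $F_n$ as $q_n$. By Corollary 2, this family has a separable program, valid for all weights, budgets and capacities, exactly when its exponent matrix has rank one.

**Theorem 3.** *Consider markets with unit capacities and total budget one, in which each buyer is as in part 1 or part 2 of Proposition 2 for a common $c$. Let the taste weights and budgets be rationals in binary. Let $c_k$, $\rho_n$ and $\beta_n$ be rationals with numerators and denominators in unary. Then the equilibrium prices and allocation can be computed to within $2^{-b}$ in each coordinate, in time polynomial in $b$ and the input size.*

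*Proof.* Appendix A.5.

## 6 Structure of the Class $\mathcal U(c,1)$

Let $\gamma_1<\dots<\gamma_r$ be the distinct values among the $c_k$, and let $I_j=\{k:c_k=\gamma_j\}$. For $i=1,\dots,r-1$, take an open interval $\mathcal T_i\ni0$ and a smooth function $\zeta_i:\mathcal T_i\to(\gamma_i,\gamma_{i+1})$. Define $\Theta:\mathbb R\times\prod_i\mathcal T_i\to\mathbb R^r$ by

$$\Theta_j(\tau,t)=\frac{\tau}{\gamma_j}+\sum_{i=1}^{r-1}\int_0^{t_i}\frac{du}{\zeta_i(u)-\gamma_j}. \tag{7}$$

**Theorem 4.** *A regular utility $U$ lies in $\mathcal U(c,1)$ if and only if there are functions $\zeta_i$ as above, and smooth positive functions $H_j(x_{I_j})$ homogeneous of degree one, such that:*

- *$\Theta$ is a diffeomorphism onto $\mathbb R^r$;*
- *$U$ is an increasing function of $\tau$ alone, where $(\tau,t)=\Theta^{-1}(\log H_1,\dots,\log H_r)$.*

*In that case $\zeta_i'<1$ for all $i$, and the potential is $\varphi=\tau-\sum_it_i$.*

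*Moreover, let $c_1<\dots<c_K$ and $H_j=x_j$. Any smooth functions $\zeta_i$ on $\mathbb R$ with $\zeta_i'<1$ and with values in compact subsets of $(c_i,c_{i+1})$ define a regular utility $U=e^\tau$ in $\mathcal U(c,1)$.*

*Proof.* Appendix A.6.

So goods with equal weights are first combined by homogeneous aggregators. In the logarithms of the aggregates, every indifference surface is a translate of one fixed sum of $r-1$ curves. With distinct weights, non-homothetic CES is the case $\zeta_i'=\rho$, and addilog is the case $\zeta_i'=\beta\zeta_i$.

**Remark 2.** The $\zeta_i$ are Jacobi's elliptic coordinates of the share vector. The same coordinates diagonalize the equations of multicomponent chromatography [26], and frames of the form $(1/(\zeta-c_k))_k$ are familiar from Veronese webs [16]. Our proof uses no results from those theories.

## 7 Decentralized Learning of Competitive Equilibrium

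Let $\omega=\mathbf 1$ and $\sum_nB_n=1$. In the trading-post algorithm of [11], the bids $b_{nk}$ determine prices $p_k=\sum_nb_{nk}$ and allocations $x_{nk}=b_{nk}/p_k$. They are updated by

$$b_{nk}(t+1)=b_{nk}(t)\Big[1+\alpha_t\big(F_{nk}(x_n(t))-p_k(t)\big)\Big]. \tag{8}$$

**Theorem 5.** *Let all utilities lie in $\mathcal U(c,1)$ for a common $c$. Let the initial bids be positive, with $p_k(0)\le1$ for all $k$. Suppose that $\alpha_t\in(0,1]$, $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$. Then $(p(t),x(t))$ converges to the unique CE.*

*Proof.* Appendix A.7.

The rule (8) does not mention $c$. Each good runs its own replicator dynamics over the buyers, so the weights can be placed in the Lyapunov function instead.

## 8 Numerical Examples

Both examples are exact. Each has two buyers of type (5), budgets $\frac12$ and unit capacities. Theorems 1, 3 and 5 apply to both.

**Example 1 (No monotonicity, variational stability or gross substitutability).** Let $\epsilon=(1,9)$, $\rho=-9$ and $a=(2^{-10},2^{-10})$ for both buyers. The CE has $x_1^*=x_2^*=p^*=(\frac12,\frac12)$. By (12) in the appendix,

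$$\partial F_n(x_n^*)=\frac1{10}\begin{pmatrix}-91&9\\81&-19\end{pmatrix}.$$

Take $v=(1,2)$ and $x=(x_1^*+tv,\ x_2^*-tv)$. Then $\langle F(x),x-x^*\rangle=\frac{13}5t^2+o(t^2)$, which is positive for small $t\neq0$. So $F$ is not monotone, and the CE is not variationally stable in the sense of [11], even locally. The inverse matrix has negative off-diagonal entries, so the goods are gross complements. Dividing the second row by $9$ gives a symmetric negative definite matrix, as Lemma 1 predicts.

**Example 2 (No weak axiom).** Let $\epsilon=(1,5,9)$, $\rho=-199$, and

$$s_1=(\tfrac14,\tfrac12,\tfrac14),\qquad s_2=(\tfrac5{12},\tfrac16,\tfrac5{12}),\qquad x_n^*=\tfrac32s_n,\qquad a_n=s_n\circ(x_n^*)^{-\rho}.$$

Then $x^*$ is the CE allocation, at prices $p^*=\frac13\mathbf 1$. By (12), a price change $dp=p^*\circ v$ gives

$$dp\cdot dx_n=-B_n\sigma\Big[\sum_ks_{nk}v_k^2-\rho\,\frac{(s_n\cdot v)\sum_k\epsilon_ks_{nk}v_k}{s_n\cdot\epsilon}\Big].$$

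For $v=(-4,1,3)$, the sum over both buyers is $-\frac{13\sigma}{240}(160+\rho)>0$. The prices $p=p^*\circ(\mathbf 1+tv)$ still sum to one, so the excess demand $z$ satisfies $p\cdot z(p)=0$ and $p^*\cdot z(p)<0$ for small $t\ne0$. Aggregate demand thus violates the weak axiom. The market has a concave program but no representative consumer.

## 9 Conclusion

Among rich classes of regular utilities, the homothetic class is one of a continuum of maximal classes with a separable program. Others contain two standard non-homothetic demand systems, for which we obtained uniqueness, polynomial-time computation and decentralized learning under common income exponents. The classification does not cover non-smooth utilities or corner solutions, and Theorems 4 and 5 are proved only for $\theta=1$. We leave these extensions open.

## A Appendix

### A.1 Proof of Lemma 1

Put $A=-\operatorname{diag}(w)J$, $T=G^\perp$ and $d=x/w$. By symmetry and (1),

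$$Ad=A^\top d=-J^\top x=G.$$

So $d^\top Ad>0$, and $d$ is $A$-orthogonal to $T$. It remains to show that $A$ is positive definite on $T$.

Define $L:T\to T$ by $Lv=v/w-\kappa(v)d$, where the scalar $\kappa(v)$ is chosen so that $Lv\in T$. For $v,v'\in T$,

$$\sum_k\frac{w_kG_k}{x_k}(Lv)_kv'_k=\sum_k\frac{G_k}{x_k}v_kv_k'.$$

Thus $L$ is self-adjoint and positive definite for an inner product on $T$. In particular, it is diagonalizable with positive eigenvalues. We also have

$$(Lv)^\top Av'=-v^\top Jv'\qquad(v,v'\in T).$$

The right side is symmetric, and so is $A$. Hence eigenspaces of $L$ with different eigenvalues are $A$-orthogonal. If $Lv=\mu v$ with $v\ne0$, then $v^\top Av=-v^\top Jv/\mu>0$ by (R1). So $A$ is positive definite on $T$. ∎

### A.2 Proof of Theorem 2

Sufficiency is Theorem 1. For necessity, let $\mathcal U$ be rich and let $(f_{U,B})$ be a separable program for it.

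*Step 1: each term $f$ is increasing and strictly concave.* In a market with one buyer, the only CE allocation is $\omega$. So $f(x)<f(\omega)$ whenever $x\le\omega$ and $x\ne\omega$. In particular, $f$ is locally bounded.

In a market with two identical buyers and capacity $x+x'$, the only CE allocation gives each of them $(x+x')/2$. So $f(x)+f(x')<2f((x+x')/2)$ for $x\ne x'$. A locally bounded midpoint-concave function on an open convex set is concave [6]. Hence $f$ is strictly concave, and its superdifferentials $\partial f(x)$ are nonempty compact subsets of $\mathbb R^K_+$.

*Step 2: a common multiplier.* Fix $p\in\Omega$. For any finite set of buyers, the bundles $D_n(p/B_n)$ form a CE allocation when $\omega$ is their sum. They therefore solve (3). By the Lagrange multiplier theorem, the terms have a common supergradient at these bundles. By compactness, we can choose $\psi(p)$ such that

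$$\psi(p)\in\partial f_{U,B}\big(D_U(p/B)\big)\qquad\text{for all }U\in\mathcal U,\ B>0. \tag{9}$$

*Step 3: the multiplier of a good depends only on its own price, almost everywhere.* By concavity,

$$\langle\psi(p)-\psi(p'),\,D_U(p)-D_U(p')\rangle\le0.$$

Let $D_U$ tend to the single-minded demand for good $k$. We find that $p_k<p_k'$ implies $\psi_k(p)\le\psi_k(p')$, whatever the other coordinates are.

Put $h_k(z)=\psi_k(z\mathbf 1)$ for $z>0$. This function is nonnegative and nondecreasing, and $\psi_k(p)=h_k(p_k)$ whenever $h_k$ is continuous at $p_k$. So $\psi(p)=(h_k(p_k))_k$ for almost every $p$.

If $h_k$ were constant on an interval, two distinct price vectors would have the same $\psi$. By (9), a strictly concave function would then have a common supergradient at two distinct points, which is impossible. So $h_k$ is strictly increasing.

*Step 4: smoothing.* Fix $U$ and $B$, and write $D=D_U$. The function $q\mapsto f_{U,B}(D(q))$ is locally Lipschitz. Since $f_{U,B}$ is differentiable almost everywhere and $D$ is a diffeomorphism, its gradient is almost everywhere

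$$\sum_kh_k(Bq_k)\,\nabla D_k(q).$$

This field is therefore curl-free in the sense of distributions, for every $B$.

Take a smooth probability density $\chi$ with compact support, and put $\tilde h_k(z)=\int h_k(e^uz)\chi(u)\,du$. This function is smooth and nonnegative. Its derivative is positive, because the Stieltjes measure of $h_k$ charges every open interval.

Replace $B$ by $e^uB$ and average over $u$. By Fubini's theorem, the smooth field $\sum_k\tilde h_k(Bq_k)\nabla D_k(q)$ is curl-free. That is,

$$\tilde h_k'(Bq_k)\,\partial_lD_k(q)=\tilde h_l'(Bq_l)\,\partial_kD_l(q)\qquad\text{for all }U\in\mathcal U,\ B,\ q,\ k,\ l. \tag{10}$$

*Step 5: solving (10).* Join two goods $k\ne l$ if $\partial_lD_k\not\equiv0$ for some $U\in\mathcal U$. By (10) this relation is symmetric.

Suppose first that the graph is disconnected. Then for every $U$ the matrix $\partial D$, and hence $J$, is block diagonal for a partition of the goods into two nonempty parts. By (1),

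$$J_{kl}-J_{lk}=G_l\,\partial_k\log R-G_k\,\partial_l\log R.$$

So $(\partial_k\log R)/G_k$ takes the same value for any two goods in different parts, and therefore for all goods. Thus $J$ is symmetric, and $\mathcal U\subseteq\mathcal U(\mathbf 1,1)$.

Now suppose that the graph is connected, and put $\eta_k(z)=z\tilde h_k''(z)/\tilde h_k'(z)$. If $k$ and $l$ are joined, then (10) shows that $\tilde h_k'(Bq_k)/\tilde h_l'(Bq_l)$ is independent of $B$ for all $q$ in some open box. Differentiating in $B$ gives

$$\eta_k(Bq_k)=\eta_l(Bq_l)$$

for all such $q$ and all $B>0$. Varying $q_k$ alone shows that $\eta_k'\equiv0$. So $\eta_k$ and $\eta_l$ are the same constant.

By connectedness, all the $\eta_k$ equal one constant $\theta-1$. Hence $\tilde h_k'(z)=c_kz^{\theta-1}$ with $c_k>0$. Since $\tilde h_k$ is nonnegative near $0$, we have $\theta>0$. Now (10) with $B=1$ is (4), so $\mathcal U\subseteq\mathcal U(c,\theta)$.

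*Step 6: changes of units.* Only the connected case needs an argument. Choose $U$, $q$ and $k\neq l$ with $\partial_lD_k(q)\ne0$. The utility $U(x/t)$ has demand $q'\mapsto t\circ D(t\circ q')$. Its ratio $\partial_kD_l/\partial_lD_k$ at $q/t$ equals that of $U$ at $q$. Applying (4) to both utilities gives $(t_k/t_l)^{\theta-1}=1$ for all $t\in\Omega$. Hence $\theta=1$. ∎

### A.3 Proof of Proposition 1

A Cobb–Douglas utility has $G_k=a_k/x_k$ with $\sum_ka_k=1$. It lies in every $\mathcal U(c,\theta)$, so these classes are rich.

To separate the classes, put

$$w_k(z)=\exp\Big(-c_k\int_1^zu^{\theta-2}\,du\Big),\qquad D_k(q)=\frac{w_k(q_k)}{q_k\sum_lw_l(q_l)}.$$

For $k\ne l$ we have $\partial_lD_k=c_lq_l^{\theta-1}D_kD_l>0$. So $D$ satisfies (4) for $(c',\theta')$ exactly when $\theta'=\theta$ and $c'$ is proportional to $c$. We show that $D$ is the demand of a regular utility.

The function $P(q)=\sum_k\int_1^{q_k}w_k(z)\,dz/z$ has positive gradient and negative definite Hessian. It tends to $-\infty$ at boundary points of $\Omega$. So it satisfies (R1) and (R2) as a function of $q$. Its normalized gradient is $D$. By Section 3.1, $D$ is a diffeomorphism of $\Omega$, and $\partial D$ is negative definite on $D^\perp$.

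Let $U=-P\circ D^{-1}$. Along $x=D(q)$ we have $q\cdot x=1$, so

$$dU=-\Big(\sum_lw_l\Big)\,x\cdot dq=\Big(\sum_lw_l\Big)\,q\cdot dx.$$

Hence the normalized gradient of $U$ is $G=D^{-1}$, which is onto. If $dx\ne0$ and $q\cdot dx=0$, then $x\cdot dq=0$, and so $dx\cdot dq<0$. This proves (R1) and (R2).

As $q$ tends to a boundary point, the goods whose prices vanish eventually have $w_k\ge1$, while the other $w_l$ stay bounded. The total share of the former goods thus stays away from zero, which gives (R3).

The last claim of the proposition now follows from Theorem 2. ∎

### A.4 Proofs of Proposition 2 and Corollary 2

*Non-homothetic CES.* The implicit function theorem shows that $U$ is smooth. Let $s_k$ be the $k$-th term in (5). Then

$$ds_k=\rho s_k\,(d\log x_k-\epsilon_k\,d\log U). \tag{11}$$

Summing over $k$ gives $(s\cdot\epsilon)\,d\log U=\sum_ks_k\,d\log x_k$. So $\nabla U\in\Omega$ and $s$ is the share vector. For $dx=x\circ v$,

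$$d\log s_k=\rho\Big(v_k-\epsilon_k\frac{s\cdot v}{s\cdot\epsilon}\Big). \tag{12}$$

If $s\cdot v=0$, then (2) gives $dx\cdot dG=(\rho-1)\sum_ks_kv_k^2$. This proves (R1). Multiplying (11) by $c_k/\rho$ and summing gives

$$d\Big(\log U+\frac1\rho\sum_kc_ks_k\Big)=\sum_kc_kG_k\,dx_k ,$$

which is the stated potential.

*Addilog.* The Hessian is negative definite, so (R1) holds. Here $R=\sum_ka_kx_k^{\rho_k}$, and $J_{kl}=-\rho_lG_kG_l$ for $k\ne l$. So $\operatorname{diag}(c)J$ is symmetric exactly when $c_k\rho_l=c_l\rho_k$ for all $k,l$. Finally $\partial_k\log R=\rho_kG_k$, which gives the potential.

*Conditions (R2) and (R3).* For (5), put $\rho_k=\rho$, $\nu_k=\epsilon_k$ and $\mu=U^{-\rho}$. For (6), put $\nu_k=1$ and $\mu=1/R$. In both cases $\mu=\mu(x)$ is the unique positive solution of the first equation below, and $G$ is given by the second:

$$\sum_ka_k\mu^{\nu_k}x_k^{\rho_k}=1,\qquad G_k=a_k\mu^{\nu_k}x_k^{\rho_k-1}. \tag{13}$$

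Given $q\in\Omega$, set

$$x_k=\big(a_k\mu^{\nu_k}/q_k\big)^{1/(1-\rho_k)}, \tag{14}$$

where $\mu>0$ is the unique value for which $q\cdot x=1$. Then (13) holds with $G(x)=q$, which proves (R2).

Suppose that $q$ tends to a boundary point while $x$ stays bounded. Then (14) forces $\mu\to0$. It follows that $q_kx_k\to0$ for every $k$, whether or not $q_k\to0$. This contradicts $q\cdot x=1$ and proves (R3). ∎

*Proof of Corollary 2.* The class is closed under changes of units. To see that it is rich, fix $q$, set $a_k=1$ and let the other weights tend to zero. Since $q_kx_k\le1$, the number $\mu$ in (14) stays bounded. Hence $x\to e_k/q_k$. The claim now follows from Theorem 2 and Proposition 2. ∎

### A.5 Proof of Theorem 3

Call a positive number *moderate* if the absolute value of its logarithm is bounded by a fixed polynomial in the input size. Because the exponents are in unary, the numbers $\nu_k$, $|\rho_k|$, $1-\rho_k$ and their reciprocals are polynomially bounded.

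*Locating the equilibrium.* The largest term of the sum in (13) lies in $[1/K,1]$. So if the coordinates of a bundle are moderate, then so are $\mu$ and the coordinates of $s$ and $G$.

At any bundle, $\mu$ is moderate if and only if $|U|$ is. For (5) this holds because $\mu=U^{-\rho}$. For (6) the exponents $\beta c_k$ have one sign, so $U$ has constant sign and $|U|$ is within a polynomial factor of $1/\mu$.

At the CE the prices sum to one, so buyer $n$ can afford $B_n\mathbf 1$. Therefore

$$U_n(B_n\mathbf 1)\le U_n(x_n^*)\le U_n(\mathbf 1),$$

and $\mu_n(x_n^*)$ is moderate. Now (14), with $q_k=p_k^*/B_n\le1/B_n$, gives $x_{nk}^*\ge2\delta$ for an explicit moderate rational $\delta$. So $x^*$ lies in the polytope

$$Q=\Big\{x:\ x_{nk}\ge\delta,\ \sum_nx_{nk}\le1\Big\},$$

which contains the cube $[\delta,2\delta]^{NK}$.

*Strong concavity.* Let $dx=x\circ v$ and $S=\sum_kc_ks_kv_k^2$. By (2) and (12), the potential of (5) satisfies

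$$dx^\top\nabla^2\varphi\,dx=(\rho-1)S-\rho\,\frac{(s\cdot v)^2}{s\cdot\epsilon}\le-\min(1,1-\rho)\,S .$$

Here we used the Cauchy–Schwarz inequality $(s\cdot v)^2\le(s\cdot\epsilon)S$.

For (6) we have $d\log s_k=\beta\big(c_kv_k-\sum_ls_lc_lv_l\big)$. Writing $\operatorname{Var}_s$ for the variance under the weights $s$,

$$dx^\top\nabla^2\varphi\,dx=\beta\operatorname{Var}_s(c\circ v)-S\le-\min\big(1,\,1-\max_k\rho_k\big)\,S.$$

Thus $W=\sum_nB_n\varphi_n$ is $m$-strongly concave on $Q$ for a moderate $m$.

*The algorithm.* On $Q$, the first and second derivatives of $W$ are bounded by a moderate number. Both $W$ and $\nabla W$ can be evaluated to any number of bits in polynomial time, by bisection on $\log\mu$ in (13). The ellipsoid method [17] therefore finds $x\in Q$ with $W(x^*)-W(x)\le\eta$, in time polynomial in the input size and $\log(1/\eta)$.

Strong concavity gives $\|x-x^*\|^2\le2\eta/m$. Also $p^*=F_1(x_1^*)$, and $F_1$ has a moderate Lipschitz constant on $Q$. So it suffices to take $\log(1/\eta)$ polynomial in $b$ and the input size, and to output $x$ and an approximation of $F_1(x_1)$. ∎

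### A.6 Proof of Theorem 4

We work in the coordinates $y=\log x$. Put $E=\partial s/\partial y$ and $g=\nabla_y\log R$. Since $s=\nabla_yU/R$ and $\sum_ks_k=1$,

$$\mathbf 1^\top E=0,\qquad E-E^\top=gs^\top-sg^\top. \tag{15}$$

In Steps 1 and 2 we assume $U\in\mathcal U(c,1)$. This means that $c\circ s=\nabla_y\varphi$, so $\operatorname{diag}(c)E$ is symmetric. Then $\operatorname{diag}(c)E\epsilon=E^\top\mathbf 1=0$, and hence $E\epsilon=0$.

*Step 1: reduction to distinct weights.* If $c_k=c_l$, then $E_{kl}=E_{lk}$, so $g_k/s_k=g_l/s_l$ by (15). For $k\in I_j$ and $l\notin I_j$, (15) gives

$$\Big(1-\frac{\gamma_j}{c_l}\Big)\frac{E_{kl}}{s_k}=s_l\Big(\frac{g_k}{s_k}-\frac{g_l}{s_l}\Big).$$

So $\partial\log s_k/\partial y_l$ is the same for all $k\in I_j$. Put $S_j=\sum_{k\in I_j}s_k$. The relative shares $\pi=(s_k/S_j)_{k\in I_j}$ then depend only on $y_{I_j}$. Since $E\epsilon=0$, they are unchanged when a constant is added to all coordinates of $y_{I_j}$.

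The Jacobian $E'$ of $\pi$ thus satisfies $E'\mathbf 1=0$ and $\mathbf 1^\top E'=0$. The vector $\pi$ is also a normalized gradient of $U$ in the variables $y_{I_j}$. So, as in (15), $E'-E'^\top=g'\pi^\top-\pi g'^\top$ for some vector $g'$. Applying this identity to $\mathbf 1$ shows that $g'$ is parallel to $\pi$, so $E'$ is symmetric.

Hence $\pi=\nabla Y_j$ for a function $Y_j(y_{I_j})$ with $Y_j(0)=0$. Since $\pi$ sums to one, $H_j=e^{Y_j}$ is homogeneous of degree one in $x_{I_j}$. We now have

$$dU=R\sum_jS_j\,dY_j,\qquad d\varphi=\sum_j\gamma_jS_j\,dY_j.$$

The level sets of $(Y_1,\dots,Y_r)$ are products of graphs over hyperplanes, so they are connected. Thus $U$ and $\varphi$ are functions of $(Y_1,\dots,Y_r)$. They are determined by their restrictions to bundles that are constant on each block. The restriction of $U$ satisfies (R1) and has shares $S_j$.

Step 2 uses neither (R2) nor (R3), so there we may assume $r=K$ and $c_1<\dots<c_K$.

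*Step 2: commuting vector fields.* The equation

$$\sum_k\frac{s_k(y)}{\zeta-c_k}=0 \tag{16}$$

has exactly one root $\zeta_i(y)$ in each interval $(c_i,c_{i+1})$. The root is simple, so it is smooth in $y$. Define

$$X_0=\epsilon,\qquad X_i=\Big(\frac1{\zeta_i-c_k}\Big)_k\quad(1\le i<K).$$

Up to one sign, these are the columns of a Cauchy matrix with nodes $0,\zeta_1,\dots,\zeta_{K-1}$ and $c_1,\dots,c_K$. So they are linearly independent.

For $i\ge1$ we have $s\cdot X_i=0$ and $c\circ X_i=\zeta_iX_i-\mathbf 1$. For $i,j\ge1$, it follows from (15) that

$$X_i^\top\operatorname{diag}(c)EX_j=\zeta_i\,X_i^\top EX_j .$$

The left side is symmetric in $i$ and $j$, and so is $X_i^\top EX_j$ by (15). Since the roots are distinct, $X_i^\top EX_j=0$ for $i\ne j$. This also holds for $j=0$, because $E\epsilon=0$. Differentiating (16) along $X_j$ now shows that $\zeta_i$ is constant along $X_j$ for every $j\ne i$.

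Put $Z_0=X_0$ and $Z_i=(\zeta_i-c_i)(c_{i+1}-\zeta_i)X_i$. These fields are bounded, hence complete. They commute, because $Z_0$ is constant and the components of $Z_i$ are functions of $\zeta_i$ alone.

Their flows define an action of the group $\mathbb R^K$ on $y$-space. The orbits are open, so the action is transitive. The orbit map of the origin is then a covering of a simply connected space, hence a diffeomorphism.

In the flow coordinates $(\tau,u_1,\dots,u_{K-1})$, the root $\zeta_i$ depends only on $u_i$. Substitute

$$t_i=\int_0^{u_i}(\zeta_i-c_i)(c_{i+1}-\zeta_i)\,du.$$

Then $\partial y/\partial\tau=\epsilon$ and $\partial y/\partial t_i=X_i$, so $y=\Theta(\tau,t)$. Finally, $s\cdot X_i=0$ and $s\cdot\epsilon>0$ show that $U$ is an increasing function of $\tau$ alone.

*Step 3: the converse.* Suppose that $U$ has the stated form, with any $r$, and put $Y_j=\log H_j$. Define

$$S_j=\frac{\prod_i(\gamma_j-\zeta_i)}{\prod_{l\ne j}(\gamma_j-\gamma_l)},\qquad\text{so that}\qquad\sum_j\frac{S_j}{\zeta-\gamma_j}=\frac{\prod_i(\zeta-\zeta_i)}{\prod_j(\zeta-\gamma_j)}. \tag{17}$$

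The $S_j$ are positive by interlacing. They sum to one, and $\sum_jS_j/(\zeta_i-\gamma_j)=0$ for each $i$. From (7) we obtain

$$\sum_jS_j\,dY_j=\Big(\sum_j\frac{S_j}{\gamma_j}\Big)d\tau,\qquad\sum_j\gamma_jS_j\,dY_j=d\tau-\sum_idt_i.$$

By the first identity and Euler's identity for the $H_j$, the shares of $U$ are $s_k=S_j\,\partial Y_j/\partial y_k$ for $k\in I_j$. The second identity then says that $c\circ s=\nabla_y(\tau-\sum_it_i)$, as claimed.

*Step 4: the condition $\zeta_i'<1$.* By restricting to bundles that are constant on each block, we may again take $r=K$. From (17), $\partial\log s/\partial t_i=\zeta_i'X_i$. Partial fractions and (16) give $\sum_ks_kX_{ik}X_{jk}=0$ for distinct $i,j\ge1$.

Every $v\perp s$ has the form $\sum_{i\ge1}\xi_iX_i$. For such $v$, (2) becomes

$$dx\cdot dG=\sum_i(\zeta_i'-1)\,\xi_i^2\sum_ks_kX_{ik}^2 .$$

So (R1) holds exactly when $\zeta_i'<1$ for all $i$.

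*Step 5: existence.* Let the $\zeta_i$ be as in the last part of the theorem. The Jacobian of $\Theta:\mathbb R^K\to\mathbb R^K$ stays in a compact set of invertible matrices. By Hadamard's global inverse theorem, $\Theta$ is a diffeomorphism.

The computations of Steps 3 and 4 show that $U=e^\tau$ satisfies (R1) and has the potential $\tau-\sum_it_i$. By (17), its shares are bounded away from zero. For any $q\in\Omega$, Brouwer's theorem therefore gives a solution of $y=\log s(y)-\log q$. So $G$ is onto, which is (R2). Finally, $D_k=s_k/q_k$ gives (R3). ∎

### A.7 Proof of Theorem 5

We write $\alpha$ for $\alpha_t$ and mark the next iterate with a plus. Put

$$\bar F_k=\sum_nx_{nk}F_{nk}=\sum_nB_ns_{nk}\in(0,1).$$

By (8),

$$p_k^+=p_k\big[1+\alpha(\bar F_k-p_k)\big],\qquad x_{nk}^+=x_{nk}\,\frac{1+\alpha(F_{nk}-p_k)}{1+\alpha(\bar F_k-p_k)}. \tag{18}$$

If $p_k\le1$, then the new bids are positive and $p_k^+\le p_k+p_k(1-p_k)\le1$. So both properties hold at all times.

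*Allocations.* Let $x^*$ be the CE allocation, and put

$$V(x)=\sum_kc_k\sum_nx_{nk}^*\log\frac{x_{nk}^*}{x_{nk}}\ge0.$$

By (18),

$$V^+-V=\sum_kc_k\log\big[1+\alpha(\bar F_k-p_k)\big]-\sum_{n,k}c_kx_{nk}^*\log\big[1+\alpha(F_{nk}-p_k)\big]. \tag{19}$$

Set $\Gamma=\sum_kc_k$, $m=\min_{n,k}c_kx_{nk}^*>0$ and $\Lambda=2(3\Gamma+1)/m$. Take $t$ large enough that $\alpha\le1/\Lambda\le1/2$. Since $F$ is unbounded, we distinguish two cases.

Suppose that $F_{nk}\ge\Lambda+1$ for some $n,k$. The first sum in (19) is at most $\alpha\Gamma$. Every logarithm in the second sum is at least $\log(1-\alpha)\ge-2\alpha$, and one of them is at least $\log(1+\alpha\Lambda)\ge\alpha\Lambda/2$. Hence

$$V^+-V\le3\alpha\Gamma-\alpha m\Lambda/2=-\alpha.$$

Otherwise $|F_{nk}-p_k|\le\Lambda+1$ for all $n,k$. We use $u-u^2\le\log(1+u)\le u$ for $u\ge-\frac12$, together with $\partial W/\partial x_{nk}=c_kF_{nk}$. With $M=\Gamma(\Lambda+1)^2$, concavity of $W$ gives

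$$V^+-V\le-\alpha\langle\nabla W(x),x^*-x\rangle+M\alpha^2\le-\alpha\big(W(x^*)-W(x)\big)+M\alpha^2.$$

Fix $\delta>0$. The allocations with $V\ge\delta$ avoid a neighborhood of $x^*$. By strict concavity, there is $\eta\in(0,1]$ such that $W(x^*)-W(x)\ge2\eta$ on this set. For all large $t$, therefore, $V$ falls by at least $\eta\alpha_t$ when $V\ge\delta$, and it never rises by more than $\delta$ in one step.

Since $\sum_t\alpha_t=\infty$, the function $V$ eventually drops below $\delta$, and afterwards it stays at most $2\delta$. So $V\to0$, and $x(t)\to x^*$.

*Prices.* It follows that $\bar F_k(t)\to p_k^*>0$. Fix $\delta>0$ and let $t$ be large. By (18), each step changes $\log p_k$ by at most $2\alpha_t\le\delta$.

When $|\log(p_k/p_k^*)|\ge\delta$, the difference $\bar F_k-p_k$ has the sign of $p_k^*-p_k$ and is bounded away from zero. The step then moves $\log p_k$ towards $\log p_k^*$ by at least a fixed multiple of $\alpha_t$. As before, $|\log(p_k/p_k^*)|\le2\delta$ from some time on. Hence $p(t)\to p^*$. ∎
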